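# How Many Intersecting Surfaces Can Be Clustered?

Claude

*Autonomous unpublished manuscript*

We determine how many smooth, intersecting surfaces can be separated from $n$ unlabeled points. The points lie within distance $\tau$ of $K$ surfaces of dimension $d$ in $\mathbb R^D$. The surfaces have Hölder smoothness $\beta\ge2$, arbitrary shapes and generic positions. We prove that the minimax fraction of misclustered points is of exact order
$$\min\Big\{1,\ K\big(\tau+(K/n)^{\beta/d}\big)^{D-d}\Big\},$$
and we attain this rate in polynomial time. No angle or separation condition is imposed, and there are no logarithmic factors. For example, without noise, $K$ twice differentiable curves in the plane can be clustered consistently if and only if $K=o(n^{2/3})$.

## 1 Introduction

In multi-manifold clustering, points are drawn near several surfaces and must be grouped by their surface of origin. Arias-Castro, Lerman and Zhang (2017) proved that two surfaces meeting at a positive angle can be separated by comparing local principal components. Guarantees for intersecting surfaces are also known for local flatness scores in the case of curves (Arias-Castro, Chen and Lerman, 2011), for angle-constrained graphs (García Trillos, He and Li, 2023; Chen and Li, 2026), and for paths of simplices (Chen, Little and Narayan, 2025).

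These results concern a fixed configuration, in which intersections are exceptional: most small balls meet a single surface. A catalog of filaments or a collection of trajectories, however, may contain a great many clusters. We ask how crowded the configuration can be before smoothness no longer suffices to untangle it.

A rough count shows that crowding changes the problem. Put $m=n/K$ and $q=D-d$, and place the surfaces at random. A ball of radius $r$ around a data point holds about $mr^d$ points of the same cluster and $nr^D$ points of other clusters. The first number can exceed both one and the second only if $K\lesssim n^{q/D}$. Past that value, any ball large enough for local PCA is dominated by other clusters.

We show that clustering remains possible much further. The problem is governed by the *load*
$$\lambda=K\,\big(\tau+m^{-\beta/d}\big)^{q}. \tag{1}$$
Our algorithm misclusters a fraction $O(\lambda)$ of the points. Every method misclusters a fraction of order at least $1\wedge\lambda$ in the worst case, and almost all points when $\lambda$ and $m$ are large. Without noise, the critical number of surfaces is therefore $n^{\beta q/(d+\beta q)}$. The values for $\beta=2$ are as follows.

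| | Other clusters dominate the neighborhoods | Clustering becomes impossible |
|---|---|---|
| Curves in $\mathbb R^2$ | $K\asymp n^{1/2}$ | $K\asymp n^{2/3}$ |
| Surfaces in $\mathbb R^3$ | $K\asymp n^{1/3}$ | $K\asymp n^{1/2}$ |
| Curves in $\mathbb R^3$ | $K\asymp n^{2/3}$ | $K\asymp n^{4/5}$ |

We know of no earlier result that identifies this limit for nonparametric surfaces, even up to logarithms.

Section 2 describes the algorithm and its precedents. Section 3 gives the model and the results, and Section 4 discusses their limitations. The proofs are in Section 5.

## 2 The methodology

### 2.1 Some precedents

From Arias-Castro, Lerman and Zhang (2017) we take the overall plan: estimate the local geometry, connect estimates that agree, extract components, and attach the data points to them.

Our local estimates come from the literature on finding one surface in uniform clutter. The largest number of $n$ uniform points within distance $\tau$ of a Hölder graph is of order $n^{d/(d+\beta q)}\vee n\tau^q$. See Arias-Castro, Donoho, Huo and Tovey (2005) and Arias-Castro, Efros and Levi (2010, Th. 3.1). The load (1) is of order one exactly when $m$ falls to this number. The second paper, following Arias-Castro, Donoho and Huo (2006), detects a surface by linking well-populated polynomial pieces in good continuation.

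Counts in thin slabs are also used by Genovese et al. (2012) and Aamari and Levrard (2018) to remove clutter, and by Aamari and Berenfeld (2024) to separate strata of different dimensions. Aamari and Levrard (2019) use local polynomials to estimate a single manifold.

For linear subspaces, many clusters in random position were studied by Soltanolkotabi and Candès (2012), and randomly perturbed ones by Chandra et al. (2023). Kunisky and Niles-Weed (2022) study a related crowding threshold for matching two snapshots of moving particles.

### 2.2 Our algorithm

#### 2.2.1 Patches

Fix $\beta\ge2$ and let $\ell=\lceil\beta\rceil-1$. Write $\|f\|_\beta$ for the largest of the sup norms of $f,Df,\dots,D^\ell f$ and the $(\beta-\ell)$-Hölder constant of $D^\ell f$.

An *$M$-patch* $P$ is the image of a map
$$\varphi_P(u)=z_P+U_P\,(u,f_P(u)),\qquad u\in\mathbb R^d,\ \|u\|\le 1/M.$$
Here $z_P\in\mathbb R^D$ is the *center*, $U_P$ is an orthogonal matrix, and $f_P$ takes values in $\mathbb R^q$ with $f_P(0)=0$, $Df_P(0)=0$ and $\|f_P\|_\beta\le M$. In particular $\|Df_P\|\le1$. The first $d$ columns of $U_P$ and their negatives are the $2d$ *directions* of $P$.

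For $x=z_P+U_P(u,v)$ with $\|u\|\le1/M$, define the residual $F_P(x)=x-\varphi_P(u)$. It satisfies
$$\operatorname{dist}(x,P)\le\|F_P(x)\|\le2\operatorname{dist}(x,P).$$
We compare points and patches through the *discrepancies*
$$\Delta(x,P)=\|x-z_P\|+\|F_P(x)\|^{1/\beta},$$
$$\Delta(P,P')=\|z_P-z_{P'}\|+\sum_{j=0}^{\ell}\big\|D^j(F_{P'}\circ\varphi_P)(0)\big\|^{1/(\beta-j)}.$$
For $\beta=2$, the latter adds a distance, the square root of a normal offset, and an angle.

Our surfaces will be made of $L$-patches, and our estimates will be $L'$-patches for a constant $L'\ge L$. Both discrepancies are set to $+\infty$ when their first term exceeds $1/(2L')$.

#### 2.2.2 Clustering by continuation of patches

Set
$$h=m^{-1/d}\vee\tau^{1/\beta},\qquad \delta=h^\beta .$$
A *scale* is one of the numbers $h,2h,4h,\dots$. Given a constant $A\ge1$, let $H$ be the smallest scale with $(H/h)^d\ge A\log(1/h)$. Let $R_*$ be the largest scale not exceeding $h^{\beta q/(\beta q+1)}$.

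Lemma 2 below constructs a dictionary $\mathcal D$ of polynomially many $L'$-patches. It approximates every $L$-patch centered in the unit ball to within $O(\delta)$, up to radius $H$.

> **Algorithm 1: Continuation of Patches**
>
> **Input:** points $x_1,\dots,x_n$; parameters $K,d,\beta,L,\tau$; constant $A$.
>
> **1:** Call $P\in\mathcal D$ a *node* if, for every scale $r\le H$, the slab
> $$V_r(P)=\{x\in B(z_P,r):\|F_P(x)\|\le A\delta\}$$
> contains at least $mr^d/A$ data points.
>
> **2:** Say that a node $P$ is *surrounded* at scale $r$ if, for each of its directions $e$, some node $P'$ satisfies
> $$\Delta(P,P')\le Ar,\qquad \|z_{P'}-z_P-re\|\le r/(4\sqrt d).$$
> Let $R(P)$ be the smallest such scale $r\le R_*$, if there is one. Join $P$ to one such node per direction, at scale $R(P)$.
>
> **3:** Extract the connected components. Merge two of them whenever each node $P$ of either one has a node $P'$ in the other with $\Delta(P,P')\le AR_*$. The resulting classes are the *groups*.
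>
> **4:** Assign $x_i$ to the group of a node $P$ minimizing $\Delta(x_i,P)$.

If $h$ exceeds a small constant, or if there are no nodes, the algorithm returns a single group.

#### 2.2.3 Comparison with closely related methods

Unlike uniform clutter, the competing points here lie on surfaces, so a patch can leave one cluster and continue along another. Three features of the algorithm control this without losing a logarithm.

- *Long, thin slabs.* A slab in Step 1 is long enough to hold order $\log(1/h)$ points, yet its thickness is of order $h^\beta$ rather than $H^\beta$. This is why the patches are not single polynomials. Testing every scale forces a node to be accurate at its center.
- *Adaptive edges.* A common connection radius would have to bridge the largest gap in the sample. Step 2 draws a long edge only where there is a gap, in the spirit of the directional neighbor graphs of Yao (1982).
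- *No removal of intersections.* When $K$ is large, nearly every point is close to other surfaces. Several nodes may therefore share a location and belong to different groups.

## 3 Mathematical Analysis

### 3.1 Generative model

Fix $1\le d<D$, $\beta\ge2$ and $L\ge1$. A *cluster* is a pair $(S,\mu)$ with the following properties.

- $S\subset B(0,1)$ is a compact, connected, $d$-dimensional submanifold without boundary.
- Each $s\in S$ is the center of an $L$-patch $P_s$ with $S\cap B(s,1/L)=P_s\cap B(s,1/L)$.
- $\mu$ is a probability measure on $S$ with density between $1/L$ and $L$.

Some assumption on relative positions is needed, since two surfaces could coincide. We say that random clusters $(S_k,\mu_k)$, $k=1,\dots,K$, are in *generic position* with constant $\Lambda\ge1$ if they are independent and the following holds for each $k$.

> If the cluster is drawn and then $s\sim\mu_k$, the pair formed by $s$ and the tangent space $T_sS_k$ has density at most $\Lambda$.

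The reference measure is the product of Lebesgue measure and the uniform distribution on the Grassmannian.

This puts no restriction on shapes. Take any clusters in $B(0,1/2)$, and give each an independent *uniform rigid motion*: a Haar orthogonal transformation followed by a translation uniform in $B(0,1/2)$. The result is in generic position, with $\Lambda$ depending only on $D$.

The labels $k_1,\dots,k_n$ are i.i.d. and independent of the clusters, with $1/(LK)\le\mathbb P(k_i=k)\le L/K$. Given labels and clusters, the points $s_i\sim\mu_{k_i}$ are independent. We observe
$$x_i=s_i+\xi_i,\qquad\|\xi_i\|\le\tau,$$
where the noise may depend arbitrarily on everything else.

The misclustering rate, denoted $\mathrm{err}$, is the fraction of points whose cluster is not matched to their group, minimized over one-to-one partial matchings of clusters to groups.

### 3.2 Performance guarantees

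Recall that $m=n/K$, $q=D-d$, and that $\lambda$ is the load (1).

**Theorem 1.** *Fix $A$ large enough in terms of $d,D,\beta,L$. There is a constant $C$, depending only on these five quantities, such that the following holds for all $n\ge K\ge2$, $\tau\ge0$ and $\Lambda\ge1$. For clusters in generic position with constant $\Lambda$, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{err}]\le C\Lambda\lambda .$$
*It uses at most $n^C$ operations on real numbers.*

By Markov's inequality, every point is correctly clustered with probability at least $1-C\Lambda n\lambda$.

**Theorem 2.** *There are positive constants $L_0,m_0,c,C$, depending only on $d,D,\beta$, such that the following holds for $K\ge2$, $m\ge m_0$ and $0\le\tau\le1$. For every clustering method there are deterministic clusters in $B(0,1/2)$, with $L=L_0$, such that after independent uniform rigid motions*
$$\mathbb E[\mathrm{err}]\ \ge\ \max\Big\{c\,(1\wedge\lambda),\ 1-C\lambda^{-1/(2+4\beta q)}-m^{-1/2}\Big\}.$$
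*Here the labels are uniform, and the noise is either zero or i.i.d. uniform on $B(0,\tau)$.*

Thus, for fixed and large enough $L$ and $\Lambda$, and throughout the range of Theorem 2,
$$\inf_{\text{methods}}\ \sup_{\text{models}}\ \mathbb E[\mathrm{err}]\ \asymp\ 1\wedge K\big(\tau+(K/n)^{\beta/d}\big)^{D-d}.$$
The proof of Theorem 2 gives the same lower rate for classifying one point when all other labels are known. The absence of labels therefore costs only a constant factor.

Since Theorem 1 is explicit in $\Lambda$, it also yields a smoothed analysis in the sense of Spielman and Teng (2004).

**Corollary 1.** *Take any $K$ clusters in $B(0,1/2)$, possibly tangent or identical, and let $0<\kappa\le1/2$. Move each by an independent map $x\mapsto Ux+v$, where $U$ is uniform among orthogonal matrices with $\|U-I\|\le\kappa$, and $v$ is independent and uniform on $B(0,\kappa)$. Then Algorithm 1 satisfies $\mathbb E[\mathrm{err}]\le C\kappa^{-(d+1)q}\lambda$.*

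For a fixed configuration, no randomness is needed.

**Proposition 1.** *Fix $K$ deterministic clusters such that any two surfaces have different tangent spaces at each common point. Let $q_0\in[1,q]$ be such that $\mu_k\{s:\operatorname{dist}(s,S_j)\le r\}=O(r^{q_0})$ for all $j\ne k$. This always holds with $q_0=1$. Then Algorithm 1 satisfies $\mathbb E[\mathrm{err}]\le C(\tau+n^{-\beta/d})^{q_0}$, with $C$ depending on the configuration.*

For comparison, the theorem of Arias-Castro, Lerman and Zhang leaves undecided a band around the intersection whose width is at best of order $\tau+(\log n/n)^{1/d}$.

## 4 Discussion

Each cluster determines its surface up to a tube of width $\delta$, and a point is ambiguous when it falls in the tube of another cluster. The load is, up to a constant, the total volume of these tubes. Theorem 1 shows that this is the only obstruction at the level of rates. Spurious surfaces assembled from many clusters, and switches between nearly tangent surfaces, contribute no more.

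The constants and the exponent in the running time depend on $D$. Algorithm 1 establishes what is achievable in polynomial time. It is not proposed as a practical method, and we report no experiments. It takes $K,d,\beta,L,\tau$ as inputs, and we do not claim that the dependence on $\Lambda$ is optimal. Surfaces with boundary, mixed dimensions and smoothness $\beta<2$ remain open.

## 5 Proofs

Balls are closed, $\operatorname{vol}$ is Lebesgue measure, and $\operatorname{vol}_d$ is $d$-dimensional Hausdorff measure. The distance between two subspaces is the operator norm of the difference of their orthogonal projections.

In Sections 5.1 and 5.2, the constants $C,c$ depend only on $d,D,\beta,L,A$. Those in (2), Lemma 1 and Lemma 2 do not depend on $A$, and our requirements on $A$ involve only these.

Since $\mathrm{err}\le1$, we may assume that $\Lambda\lambda\le\lambda_0$, where $\lambda_0$ is a small constant chosen last. Because $Kh^{\beta q}\le\lambda$, this makes $h$ as small as we wish. Note also that $mh^d\ge1$, $\tau\le\delta$ and $R_*\le h^{2/3}$.

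For a cluster $(S,\mu)$, nearby points $s,s'\in S$ and small $r$, the definitions give
$$cr^d\le\mu(B(s,r))\le Cr^d,\qquad \Delta(P_s,P_{s'})=\|s-s'\|. \tag{2}$$
We write $\Delta(P,S)=\min_{s\in S}\Delta(P,P_s)$.

### 5.1 Preliminaries

#### 5.1.1 The discrepancy between patches

The first lemma shows that $\Delta$ behaves like a metric, and that two patches which are close on a substantial set have small discrepancy.

**Lemma 1.** *There are constants $C,p$ such that the following holds for all small enough $r$ and all $L$- or $L'$-patches.*

*(a) If $\Delta(P,P')\le r$, then each $x\in P\cap B(z_P,r)$ is within $Cr^\beta$ of a point $x'\in P'$ such that $T_xP$ and $T_{x'}P'$ are within $Cr^{\beta-1}$. The tangent spaces at the two centers are within $Cr$.*

*(b) If $\|z_P-z_{P'}\|\le r$, $M\ge1$ and*
$$\operatorname{vol}_d\{x\in P\cap B(z_P,r):\operatorname{dist}(x,P')\le Mr^\beta\}\ge r^d/M,$$
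*then $\Delta(P,P')\le CM^pr$.*

*(c) If $\Delta(P,P')\le r$, then $\Delta(P',P)\le Cr$. If also $\Delta(P',P'')\le r$, then $\Delta(P,P'')\le Cr$.*

*(d) If $\Delta(x,P)\le r$, $\Delta(P,P')\le r$ and $\|y-x\|\le r^\beta$, then $\Delta(y,P')\le Cr$.*

*Proof.* The function $g=F_{P'}\circ\varphi_P$ is defined on a ball of fixed radius, where $\|g\|_\beta\le C$. Let $G$ be its Taylor polynomial of degree $\ell$ at $0$. On $B(0,r)$ we have $\|g-G\|\le Cr^\beta$ and $\|Dg-DG\|\le Cr^{\beta-1}$.

(a) The hypothesis gives $\|D^jg(0)\|\le r^{\beta-j}$ for $j\le\ell$. Hence $\|g\|\le Cr^\beta$ and $\|Dg\|\le Cr^{\beta-1}$ on $B(0,r)$. The map $\varphi_P-g$ takes values in $P'$, and $\varphi_P$ does not shrink distances. For $x=\varphi_P(u)$, take $x'=x-g(u)$. Its tangent space is the range of $D\varphi_P(u)-Dg(u)$, which proves the first claim. The second follows because tangent spaces vary in a Lipschitz way along a patch.

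(b) The map $\varphi_P$ is 2-Lipschitz. So $\|G\|\le CMr^\beta$ on a subset $E$ of $B=B(0,r)\subset\mathbb R^d$ of measure at least $cr^d/M$. The Remez inequality of Brudnyi and Ganzburg (1973) states that every real polynomial $Q$ of degree at most $\ell$ satisfies
$$\sup_B|Q|\le\big(4d\operatorname{vol}_d(B)/\operatorname{vol}_d(E)\big)^\ell\,\sup_E|Q|.$$
Thus $\sup_B\|G\|\le CM^{\ell+1}r^\beta$. By scaling and equivalence of norms on polynomials, $\|D^jg(0)\|\le CM^{\ell+1}r^{\beta-j}$. Take $p=(\ell+1)/(\beta-\ell)$.

(c) On $B(0,r)$, the map $\varphi_P-g$ shrinks distances by a factor of at most 2. Its image is thus a subset of $P'\cap B(z_{P'},3r)$ of $d$-volume at least $cr^d$, lying within $Cr^\beta$ of $P$. Apply (b). For the second claim, two applications of (a) place all of $P\cap B(z_P,r)$ within $Cr^\beta$ of $P''$. Apply (b) again.

(d) The point $x$ is within $r^\beta$ of $P\cap B(z_P,2r)$. By (a), $\operatorname{dist}(y,P')\le Cr^\beta$. Also $\|y-z_{P'}\|\le3r$. ∎

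#### 5.1.2 Coverings

The dictionary follows the discretization of Kolmogorov and Tikhomirov (1961).

**Lemma 2.** *There is a set $\mathcal D$ of at most $h^{-C}\exp(C(H/h)^d)$ $L'$-patches with the following property. For each $L$-patch $P$ centered in $B(0,1)$, some $P'\in\mathcal D$ satisfies*
$$\|z_P-z_{P'}\|\le\delta,\qquad \|\varphi_P(u)-\varphi_{P'}(u)\|\le C\delta\quad\text{for }\|u\|\le H.$$
*The patches can be listed and evaluated in time polynomial in this cardinality bound.*

*Proof.* Let $\Gamma=h\mathbb Z^d\cap[-H,H]^d$. Consider the families $(Q_v)_{v\in\Gamma}$ of $\mathbb R^q$-valued polynomials of degree at most $\ell$ such that $Q_0(0)=0$, $DQ_0(0)=0$ and, for all $|\alpha|\le\ell$ and $v,w\in\Gamma$,
$$\partial^\alpha Q_v(v)\in h^{\beta-|\alpha|}\mathbb Z^q\cap B(0,C),\qquad \|\partial^\alpha(Q_v-Q_w)(v)\|\le C\|v-w\|^{\beta-|\alpha|}.$$
For $C$ large, rounding the Taylor coefficients of $f_P$ on $\Gamma$ produces such a family.

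Order $\Gamma$ so that each point after the first has an earlier neighbor. There are at most $h^{-C}$ choices for the first polynomial and boundedly many for each later one. This bounds the number of families and gives a way to list them.

By Whitney's extension theorem (Stein, 1970, Ch. VI, Th. 4), a family obeying these bounds consists of the Taylor polynomials on $\Gamma$ of a function $f$ with $\|f\|_\beta\le L'$. The extension is an explicit combination of the $Q_v$ by a partition of unity, and it equals $Q_v$ within $ch$ of $v$. So it can be evaluated, with its derivatives, in polynomial time.

For the family obtained from $f_P$, a Taylor expansion at the nearest grid point gives $\|f-f_P\|\le C\delta$ on $B(0,H)$. To finish, combine these functions with $\delta$-nets of centers and of orthogonal matrices. ∎

Since $(H/h)^d\le2^dA\log(1/h)$ and $h\ge n^{-1/d}$, we have $|\mathcal D|\le n^C$. The running time claimed in Theorem 1 follows.

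Near a given patch, far fewer slabs need to be considered. Define the widened slab
$$W_r(P)=\{x\in B(z_P,3r):\operatorname{dist}(x,P)\le(A+2)\delta\}.$$
It contains the $\delta$-neighborhood of $V_r(P)$, and $\operatorname{vol}(W_r(P))\le C_0r^d\delta^q$ for a constant $C_0$.

**Lemma 3.** *Let $P_0$ be an $L$-patch and let $h\le r\le R\le\sqrt h$. The set $\{P\in\mathcal D:\Delta(P,P_0)\le R\}$ splits into at most $C(R/h)^C\exp(C(r/h)^d)$ classes such that, for $P,P'$ in the same class, $W_r(P)$ contains the $\delta$-neighborhood of $V_r(P')$.*

*Proof.* Use the coordinates of $P_0$. By Lemma 1(a) and the inverse function theorem, each such $P$ coincides, within a fixed distance of its center, with the graph of a function $\tilde f_P$ satisfying $\|\tilde f_P\|_\beta\le C$. By Lemma 1(a) and (c), $\|\tilde f_P-f_{P_0}\|\le CR^\beta$ on $B(0,4R)$.

First sort the centers into $C(R/h)^D$ cells of diameter at most $r$. For one cell, let $B\subset B(0,4R)$ be the ball of radius $3r$ in $\mathbb R^d$ around the projection of one of these centers. On $B$, split $\tilde f_P-f_{P_0}$ into its Taylor polynomial of degree $\ell$ and a remainder.

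The polynomials are bounded by $C(R/h)^\beta\delta$ and lie in a space of fixed dimension. They fall into $C(R/h)^C$ sets of diameter $\delta/2$ in the sup norm.

The remainders, rescaled to the unit ball and divided by $r^\beta$, have bounded Hölder norm. Such a family can be covered by $\exp(C\varepsilon^{-d/\beta})$ sets of diameter $\varepsilon$ (Kolmogorov and Tikhomirov, 1961). Take $\varepsilon=(h/r)^\beta/2$.

This gives the stated number of classes, within which $\|\tilde f_P-\tilde f_{P'}\|\le\delta$ on $B$. Now let $x$ be within $\delta$ of $V_r(P')$. Then $x\in B(z_P,3r)$, and $x$ is within $(A+1)\delta$ of a point of $P'\cap B(z_{P'},2r)$. That point lies over $B$, so it is within $\delta$ of $P$. ∎

#### 5.1.3 Surfaces in generic position

We will bound the probability that a given point is misclustered. The argument is the same for every index, so we take the first. **Until the end of Section 5.2 we fix $k$ and condition on $k_1=k$.** This does not change the joint law of the clusters.

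For $j\ne k$, let $\mathbb P_j$ denote probability given, in addition, the clusters $k$ and $j$ and the point $s_1$. Under $\mathbb P_j$ the other clusters remain independent with their original laws. Given all clusters, the pairs $(k_i,s_i)$, $i\ge2$, remain i.i.d.

**Lemma 4.** *For any cluster $j$, any fixed point $x$ and $L$-patch $P$, and all small $R$,*
$$\mathbb P\big(\operatorname{dist}(x,S_j)\le R^\beta\big)\le C\Lambda R^{\beta q},\qquad \mathbb P\big(\Delta(P,S_j)\le R\big)\le C\Lambda R^{\beta q+d}.$$

*Proof.* On the first event, $\mu_j(B(x,2R^\beta))\ge cR^{\beta d}$ by (2). The expectation of this mass is at most $C\Lambda R^{\beta D}$. Apply Markov's inequality.

For the second, consider the points of $S_j$ within $CR^\beta$ of $z_P$ whose tangent space is within $CR^{\beta-1}$ of $T_{z_P}P$. The Grassmannian has dimension $dq$, so their expected mass is at most $C\Lambda R^{\beta D+(\beta-1)dq}$. On the event in question, Lemma 1(a) shows that they include all of $S_j\cap B(x',R^\beta)$ for some $x'\in S_j$. Their mass is then at least $cR^{\beta d}$. Apply Markov's inequality and use $(\beta-1)q\ge1$. ∎

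Call a set $W$ *light* if $\mu_l(W)\le h^d$ for every cluster $l$. Many clusters, each contributing little, are unlikely to fill a slab.

**Lemma 5.** *For each $B\ge1$, the following holds once $\lambda_0$ is small enough. Let $r=th$ be a scale. Let $W$ be a set, fixed under $\mathbb P_j$, with $\operatorname{vol}(W)\le C_0r^d\delta^q$. Then*
$$\mathbb P_j\big(W\text{ is light and contains at least }mr^d/A\text{ of the }s_i\big)\le C_B\,e^{-Bt^d}.$$

*Proof.* Let $Z=1+\#\{i\ge2:s_i\in W\}$, and put
$$b=A(B+1),\qquad b'=Le^b,\qquad \theta=\frac{b}{mh^d},\qquad y_l=1\wedge\frac{\mu_l(W)}{h^d}.$$
Since $mh^d\ge1$, we have $\theta\le b$ and $mh^d(e^\theta-1)\le e^b$.

Given all clusters, $Z-1$ is binomial with mean at most $Lm\sum_l\mu_l(W)$. When $W$ is light, the conditional expectation of $e^{\theta Z}$ is therefore at most $\exp(b+b'\sum_ly_l)$.

The variables $y_l$, $l\notin\{j,k\}$, are independent and lie in $[0,1]$. They satisfy
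$$\mathbb E_je^{b'y_l}\le1+e^{b'}\mathbb E_jy_l\le1+e^{b'}C_0\Lambda t^d\delta^q.$$
As $K\delta^q\le\lambda$, for small $\lambda_0$ we get
$$\mathbb E_j\big[e^{\theta Z}\mathbf 1_{\{W\text{ light}\}}\big]\le e^{b+2b'}\exp\big(e^{b'}C_0\Lambda\lambda t^d\big)\le e^{b+2b'}e^{t^d}.$$
Markov's inequality concludes, because $\theta mr^d/A=(B+1)t^d$. ∎

### 5.2 Performance guarantees for Algorithm 1

For $P\in\mathcal D$, define the *offset*
$$\omega(P)=\min_l\Delta(P,S_l).$$
Choose a cluster $l$ and a point $s\in S_l$ attaining the minimum. We call them the *owner* and the *foot* of $P$.

#### 5.2.1 The nodes cover the surfaces and stay close to them

Let $R\le\sqrt h$ be a scale and put $\rho=\sqrt{hR}$. A surface $S$ is *regular at* $(s,R)$, for $s\in S$, if both of the following hold.

- **(R1)** For every $s'\in S\cap B(s,R)$, some node $P$ has $\Delta(P,P_{s'})\le\rho$.
- **(R2)** Every node $P$ with $\Delta(P,P_s)\le R$ has $\omega(P)\le\rho$.

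Let $a=(\beta q+d)(\beta q+1)$.

**Lemma 6.** *Let $S$ be $S_k$ or $S_j$, and let $s\in S$ be fixed under $\mathbb P_j$. Then*
$$\mathbb P_j\big(S\text{ is not regular at }(s,R)\big)\le C(R/h)^{-a}.$$

*Proof.* Write $\bar t=R/h$. We may assume that $\bar t$ exceeds a large constant. Note that $\bar t\le1/h$.

*Property (R1).* Let $r$ be the largest scale with $r\le H$ and $C_1r\le\rho$, where the constant $C_1$ is specified below. For large $\bar t$ we have $(r/h)^d\ge A\log\bar t$.

Take an $r$-net of $S\cap B(s,R)$ with at most $C\bar t^{\,d}$ points. We count only the points $s_i$, $i\ge2$, of the cluster of $S$. By (2) and Chernoff's bound, there is $c_1>0$, independent of $A$, with the following property. For $y$ in the net and a scale $r'\in[r,H]$, the ball $B(y,r')$ holds at least $c_1mr'^d$ points, except with probability $\exp(-c_1(r'/h)^d/4)$. These probabilities sum to at most $C\bar t^{\,d-c_1A/4}$, which is at most $C\bar t^{-a}$ for $A$ large. Assume that all these counts hold.

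Fix $y$ in the net. Project the points counted in $B(y,r)$ onto $T_yS$, where they fall in a cube of side $2r$. Split the cube into $2^d$ equal subcubes, keep one holding the most points, and iterate. The retained sets of points are finite, nested and nonempty, so they share a point $s^*$. After $\nu$ steps, at least $2^{-\nu d}c_1mr^d$ points remain, all within $C2^{-\nu}r$ of $s^*$. Moreover, $B(s^*,r')\supset B(y,r'/2)$ when $r'\ge2r$. Hence
$$B(s^*,r')\text{ holds at least }c_2mr'^d\text{ points for every }r'\le H,$$
with $c_2$ independent of $A$.

Let $P\in\mathcal D$ approximate $P_{s^*}$ as in Lemma 2. For $A$ large and any scale $r'\le H$, a point $s_i\in S\cap B(s^*,r'/2)$ has $x_i\in V_{r'}(P)$. So $P$ is a node once $A\ge2^d/c_2$.

Lemma 1(b) gives $\Delta(P_{s^*},P)\le Ch$. By Lemma 1(c) and (2), there is a constant $C_1$ such that $\Delta(P,P_{s'})\le C_1r\le\rho$ for all $s'\in S\cap B(y,r)$. This proves (R1).

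*Property (R2).* We first show that, for any $P\in\mathcal D$ and any scale $r=th\le H$,
$$W_r(P)\text{ is not light}\quad\Longrightarrow\quad\omega(P)\le C_2t^{dp+1}h. \tag{3}$$
Suppose $\mu_l(W_r(P))>h^d$, and pick $s'\in S_l\cap W_r(P)$. The set $S_l\cap W_r(P)$ lies in $P_{s'}\cap B(s',6r)$, has $d$-volume at least $h^d/L$, and is within $(A+2)\delta$ of $P$. Lemma 1(b) with $M=Ct^d$, followed by Lemma 1(c), gives (3). We take $C_2\ge1$.

Now let $r=th$ be the largest scale with $r\le H$ and $C_2t^{dp+1}h\le\rho$. For large $\bar t$ we have $t^d\ge\log\bar t$. Lemma 3, with $P_0=P_s$, then yields at most $C\exp(C_3t^d)$ classes. For each class, let $W$ be the union of the $\delta$-neighborhoods of the slabs $V_r(P)$ of its members. This set is fixed under $\mathbb P_j$, and $W\subset W_r(P)$ for every member $P$.

Suppose that a node $P$ violates (R2), and consider the set $W$ of its class. By (3), $W$ is light. Since $P$ is a node and $\tau\le\delta$, it also contains at least $mr^d/A$ of the $s_i$. Lemma 5 with $B=C_3+a$, and a union bound over the classes, bound the probability of this by $Ce^{-at^d}\le C\bar t^{-a}$. ∎

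Put $\rho_*=\sqrt{hR_*}$. Let $\Omega$ be the event that

1. every node has $\omega(P)\le\rho_*$, and
2. for every $l$ and every $s\in S_l$, some node has $\Delta(P,P_s)\le\rho_*$.

The ratio $H/h$ is at most polylogarithmic in $1/h$, whereas $\rho_*/h$ is of the order of a positive power of $1/h$. So by (3), a node violating the first condition has $W_H(P)$ light. By Lemmas 2 and 5, such a node exists with probability at most
$$C_B\,h^{-C}\exp\big((C-B)(H/h)^d\big)\le C_Bh^{\beta q},$$
for $B$ a large enough constant.

For the second condition, apply (R1) at scale $R_*$ on an $R_*$-net of each surface. Since $R_*/h\ge\frac12h^{-1/(\beta q+1)}$, it fails with probability at most $CKR_*^{-d}(R_*/h)^{-a}\le CKh^{\beta q}$. Therefore
$$\mathbb P(\Omega^c)\le CK\delta^q\le C\lambda. \tag{4}$$

Finally, let $t_0$ be a large constant. Call $(s,R)$ *bad* for $S$ if $R\le t_0h$ or if $S$ is not regular at $(s,R)$. After enlarging $C$, Lemma 6 gives
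$$\mathbb P_j\big((s,R)\text{ is bad for }S\big)\le C(R/h)^{-a}. \tag{5}$$
When $(s,R)$ is not bad, (R1) and (R2) hold with $\rho\le R/\sqrt{t_0}$.

#### 5.2.2 Edges rarely join different clusters

Let $\eta=1/(12\sqrt d)$.

**Lemma 7.** *Let $P$ be a node with foot $s\in S$, and let $r\le R_*$ be a scale. Suppose that $\omega(P)\le\eta r$, and that for each $s'\in S\cap B(s,2r)$ some node $P'$ has $\Delta(P',P_{s'})\le\eta r$. Then $P$ is surrounded at scale $r$.*

*Proof.* By Lemma 1(a), each direction $e$ of $P$ is within $Cr$ of $T_sS$. So some $s'\in S\cap B(s,2r)$ satisfies $\|s'-s-re\|\le Cr^2$. The corresponding node $P'$ has
$$\|z_{P'}-z_P-re\|\le2\eta r+Cr^2\le r/(4\sqrt d).$$
By Lemma 1(c) and (2), $\Delta(P,P')\le Cr\le Ar$. ∎

Since $\rho_*\le\eta R_*$, on $\Omega$ every node is surrounded at scale $R_*$. We may then define
$$\sigma(P)=R(P)\vee\omega(P)\in[h,R_*].$$

Call $k$ *isolated* if no edge joins a node owned by $k$ to a node with another owner. We claim that
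$$\mathbb P(\Omega\text{ holds and }k\text{ is not isolated})\le C\Lambda\lambda. \tag{6}$$

Suppose that $\Omega$ holds and that an edge joins $P$, owned by $k$, to $P'$, owned by $j\ne k$. Assume that $\sigma:=\sigma(P)\ge\sigma(P')$. The other case is treated identically with the two surfaces exchanged.

Let $s$ be the foot of $P$. One of $\Delta(P,P')$ and $\Delta(P',P)$ is at most $A\sigma$. By Lemma 1(c) and (2), there is $C_4\ge2$ such that, for all $s'\in S_k\cap B(s,\sigma)$,
$$\Delta(P,P_{s'})\le C_4\sigma,\qquad\Delta(P_{s'},S_j)\le C_4\sigma.$$
Let $R$ be the scale in $[C_4\sigma,2C_4\sigma)$. It is at most $\sqrt h$.

We show that $(s',R)$ is bad for $S_k$, for every such $s'$. Otherwise (R1) and (R2) hold at $(s',R)$ with $\rho\le\eta\sigma/2$, provided $t_0$ is large. By (R2), $\omega(P)\le\eta\sigma/2$, so $\sigma=R(P)$. Since $\sigma\ge2\rho\ge2h$, the number $\sigma/2$ is a scale. As $B(s,\sigma)\subset B(s',R)$, property (R1) and Lemma 7 show that $P$ is surrounded at scale $\sigma/2$. This contradicts the minimality of $R(P)$.

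Hence, for some scale $R\le\sqrt h$, the set
$$E_R=\{s'\in S_k:(s',R)\text{ is bad for }S_k\text{ and }\Delta(P_{s'},S_j)\le R\}$$
has $\mu_k(E_R)\ge cR^d$.

To bound the expected mass of $E_R$, first condition on both clusters and use (5). Then condition on cluster $k$ alone and use Lemma 4. By Fubini's theorem,
$$\mathbb E\,\mu_k(E_R)\le C(R/h)^{-a}\,\Lambda R^{\beta q+d}.$$
By Markov's inequality, such an edge exists with probability at most
$$C\Lambda\sum_{\text{scales }R}(R/h)^{-a}R^{\beta q}\le C\Lambda\delta^q, \tag{7}$$
because $a>\beta q$. Summing over $j$ proves (6).

#### 5.2.3 The nodes of a cluster form one group

Assume that $\Omega$ holds and that $k$ is isolated. The nodes owned by $k$ then form a union of connected components. We first show that each such component $\mathcal C$ spreads over all of $S_k$.

Let $\psi(s)$ be the distance from $s\in S_k$ to the set of centers of $\mathcal C$, and put $b=9\sqrt d\,R_*$. Suppose that $\psi(s)=b$ for some $s$, and take $P\in\mathcal C$ with $\|s-z_P\|=b$.

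The foot of $P$ is within $2b$ of $s$. By Lemma 1(a) and (c), $s$ is within $Cb^\beta$ of $P$, and hence within $Cb^2$ of the affine tangent space of $P$ at its center. So some direction $e$ of $P$ satisfies $\langle e,s-z_P\rangle\ge b/(2\sqrt d)$.

Let $P'\in\mathcal C$ be the neighbor of $P$ in that direction, and let $r=R(P)\le R_*$. Then
$$\|s-z_{P'}\|^2\le b^2-\frac{rb}{2\sqrt d}+4r^2<b^2,$$
contradicting $\psi(s)=b$. The function $\psi$ is continuous, it is less than $b$ at any foot of $\mathcal C$, and $S_k$ is connected. Therefore
$$\psi<b\quad\text{on all of }S_k. \tag{8}$$

Now take two components owned by $k$. By (8), each node $P$ of one has a node $P'$ in the other whose foot is within $2b$ of its own. Lemma 1(c) gives $\Delta(P,P')\le CR_*\le AR_*$. So Step 3 merges the two components.

To exclude other mergers, assume further that
$$\Delta(P_{s_1},S_j)>C_5R_*\quad\text{for all }j\ne k, \tag{9}$$
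where $C_5$ is a large constant. By Lemma 4, this fails with probability at most $C\Lambda KR_*^{\beta q+1}\le C\Lambda\lambda$.

On $\Omega$, some node has discrepancy at most $\rho_*$ from $P_{s_1}$. By (9) its owner is $k$, so $k$ owns at least one component. Suppose that such a component is merged directly with a component $\mathcal C'$. By (8) and the merging rule, $\mathcal C'$ contains a node $P'$ with $\Delta(P_{s_1},P')\le CR_*$. Since $\omega(P')\le\rho_*$, condition (9) forces its owner to be $k$. By isolation, $k$ owns all of $\mathcal C'$.

Call a cluster *recovered* if $\Omega$ holds and the nodes it owns form exactly one group. Together with (4) and (6), we have shown that
$$\mathbb P(k\text{ is not recovered})\le C\Lambda\lambda. \tag{10}$$

#### 5.2.4 Assigning the points

Assume that $\Omega$ holds, and let $P$ be the node chosen for $x_1$ in Step 4. Since $\Delta(s_1,P_{s_1})=0$ and $\|x_1-s_1\|\le\delta$, Lemma 1(c) and (d) show that, for small $\rho\ge h$,
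$$\text{some node }P'\text{ has }\Delta(P',P_{s_1})\le\rho\quad\Longrightarrow\quad\Delta(x_1,P)\le C\rho. \tag{11}$$
In particular,
$$\sigma:=\Delta(x_1,P)\vee\omega(P)\vee h\le C\rho_*\le R_*.$$

Suppose that the owner of $P$ is $j\ne k$. Let $s'$ be a point of $S_j$ nearest to $s_1$, chosen as a function of $s_1$ and $S_j$ only. By Lemma 1(c) and (d), there is a constant $C_6$ such that the scale $R\in[C_6\sigma,2C_6\sigma)$ satisfies
$$\operatorname{dist}(s_1,S_j)\le R^\beta,\qquad\Delta(P,P_{s'})\le R.$$

Either $(s_1,R)$ is bad for $S_k$, or $(s',R)$ is bad for $S_j$. Indeed, if neither were, (R1) and (11) would give $\Delta(x_1,P)\le C\rho$, and (R2) would give $\omega(P)\le\rho$. Then $\sigma\le C\rho\le2CC_6\sigma/\sqrt{t_0}$, which is false for $t_0$ large.

Apply (5), and then the first bound of Lemma 4, noting that $s_1$ is independent of $S_j$. The probability that $\Omega$ holds and $j$ owns $P$ is at most the sum in (7). Summing over $j$ gives $C\Lambda\lambda$.

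Match each recovered cluster to its group. This matching is one-to-one, and $x_1$ is correctly clustered whenever $k$ is recovered and owns $P$. With (10), the probability that $x_1$ is misclustered is at most $C\Lambda\lambda$. Averaging over $k$ and over the points proves Theorem 1. ∎

### 5.3 Perturbed and fixed configurations

*Proof of Corollary 1.* Fix a point $s_0$ of an unperturbed surface, with tangent space $T$. The stabilizer of $T$ has codimension $dq$ in the orthogonal group. Each of its cosets meets $\{\|U-I\|\le\kappa\}$ in a set of diameter at most $2\kappa$. Hence $UT$ has density at most $C\kappa^{-dq}$.

Given $U$, the point $Us_0+v$ has density at most $C\kappa^{-D}$ and lies in $B(s_0,2\kappa)$. Now integrate over $s_0$. By (2), any ball of radius $2\kappa$ has mass at most $C\kappa^d$. So generic position holds with $\Lambda=C\kappa^{-dq-D+d}=C\kappa^{-(d+1)q}$, and Theorem 1 applies. ∎

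*Proof of Proposition 1.* We may assume that $h$ is small. Lemma 5 holds with a constant depending on $K$, since $\sum_ly_l\le K$. So (4) and (5) remain valid.

By compactness and Lemma 1(a), $\Delta(P_s,S_j)$ is bounded away from zero over $s\in S_k$ and $j\ne k$. For small $h$, the sets $E_R$ are therefore empty and (9) holds. In Section 5.2.4, replace Lemma 4 by the hypothesis on $q_0$. This gives
$$\mathbb E[\mathrm{err}]\le C\delta^q+C\sum_R(R/h)^{-a}R^{\beta q_0}\le C\delta^{q_0}.$$

It remains to see that $q_0=1$ is always admissible. Let $P,P'$ be the patches of $S_k,S_j$ at a common point. Since the tangent spaces differ, $F_{P'}\circ\varphi_P$ has a nonzero derivative at $0$. Near $0$, one of its coordinates thus has a partial derivative bounded away from zero. Fubini's theorem gives the bound $O(r)$ locally, and compactness gives it globally. ∎

### 5.4 The lower bound

Constants now depend only on $d,D,\beta$, and the labels are uniform. We may draw the shapes at random, since a lower bound on the average risk implies the same bound for some deterministic shapes.

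#### 5.4.1 From clustering to classification

Let $p_*$ be the largest probability of guessing $k_1$ from all the points and the labels $k_2,\dots,k_n$. We claim that every clustering method satisfies
$$3\,\mathbb E[\mathrm{err}]\ge1-p_*-e^{1-m},\qquad \mathbb E\big[(1-\mathrm{err})^2\big]\le p_*+1/m. \tag{12}$$

Guess the label of each point by copying that of a uniformly chosen other member of its group. Count singleton groups as failures. The expected fraction of successes is at most $p_*$.

Let group $b$ have $n_b$ points, of which $g_b$ are correct under an optimal matching. Then $\sum_bg_b=n(1-\mathrm{err})$, and at most $K$ of the $g_b$ are nonzero. Given the groups and the labels, the expected number of successes is at least
$$\Sigma=\sum_{b:\,n_b\ge2}\frac{g_b(g_b-1)}{n_b-1}.$$

Each term is at least $g_b-(n_b-g_b)$. Hence $\Sigma\ge n(1-2\,\mathrm{err})-N$, where $N$ counts the groups with $n_b=g_b=1$. These groups are matched to distinct clusters, each of which either has a single point or contains a misclustered point. So
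$$\mathbb EN\le n\,\mathbb E[\mathrm{err}]+n(1-1/K)^{n-1},$$
which gives the first inequality in (12).

The contribution of each group, singletons included, is also at least $g_b^2/n_b-\mathbf 1_{\{g_b>0\}}$. By the Cauchy–Schwarz inequality, $\Sigma\ge n(1-\mathrm{err})^2-K$. This gives the second.

#### 5.4.2 Two bounds on classification

Reveal information $\mathcal G$ that determines $(x_i,k_i)_{i\ge2}$ and is independent of $k_1$. This can only help the classifier. Let $\nu_k$ be the law of $x_1$ given $\mathcal G$ and $k_1=k$. It is supported in $B(0,2)$.

**(i)** Suppose that each $\nu_k$ is the sum of a measure with density at most $b$ and a remainder. If the mass of the remainders, averaged over $k$ and $\mathcal G$, is at most $\varepsilon$, then
$$p_*\le\varepsilon+Cb/K.$$
This holds because the decision regions of a classifier partition $B(0,2)$.

**(ii)** Suppose that, given $k_2,\dots,k_n$, there is a set $I$ of $K'>K/2$ labels and there are i.i.d. random sets $(A_k)_{k\in I}$, determined by $\mathcal G$, such that $\nu_k\ge b\operatorname{vol}|_{A_k}$ and $\mathbb E\operatorname{vol}(A_k)\ge c/b$. Then
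$$1-p_*\ge c\,(1\wedge K/b).$$

To prove (ii), note that a classifier picks only one label at each $x$. Its error probability, given $k_2,\dots,k_n$, is therefore at least
$$\frac bK\int_{B(0,2)}\mathbb E\Big(\sum_{k\in I}\mathbf 1_{A_k}(x)-1\Big)_+dx=\frac bK\int_{B(0,2)}\chi\big(\mathbb P(x\in A_k)\big)\,dx,$$
where $\chi(y)=K'y-1+(1-y)^{K'}$. This function is convex and increasing. Since $K'\ge2$,
$$\chi(y)\ge\tfrac16\min\{K'y,(K'y)^2\}.$$
For $K'y\le1$ this follows from the Bonferroni inequalities, and for larger $y$ from convexity. The average of $\mathbb P(x\in A_k)$ over $B(0,2)$ is at least $c/b$, so Jensen's inequality gives (ii).

#### 5.4.3 Noise

Let $\tau>0$. Take every shape to be the sphere of radius $1/4$ in $\mathbb R^{d+1}\times\{0\}$, with the uniform measure, and let the noise be uniform on $B(0,\tau)$. Reveal the surfaces, along with the other points and their labels.

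Then $\nu_k$ has density $\mu_k(B(x,\tau))/\operatorname{vol}(B(0,\tau))$. This is at most $C\tau^{-q}$ everywhere. It is at least $c\tau^{-q}$ on the $(\tau/2)$-neighborhood $A_k$ of $S_k$, whose volume is at least $c\tau^q$. With $\lambda_1=K\tau^q$, (i) and (ii) give
$$1-p_*\ge c(1\wedge\lambda_1),\qquad p_*\le C/\lambda_1. \tag{13}$$

#### 5.4.4 Unknown shapes

Now take zero noise. For $\theta$ in the unit sphere $\mathbb S^d$ and $v\in\mathbb R^q$ with $\|v\|\le1/8$, let
$$\Phi(\theta,v)=\big((\tfrac14+v_1)\theta,\ v_2,\dots,v_q\big).$$
This map is injective, with Jacobian bounded above and below.

Fix $\varepsilon\in(0,1/4]$ and let $M=\lceil(m/\varepsilon)^{1/d}\rceil$. Cut each face of $[-1,1]^{d+1}$ into $M^d$ equal cubes, and project them radially onto $\mathbb S^d$ to obtain *cells*. Each cell has uniform measure at most $C\varepsilon/m$. Shrinking a cube about its center by the factor $1-\varepsilon$ defines the *core* of its cell. The cores have total measure at least $1-C\varepsilon$.

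For each cell $Q$, choose a smooth function $\psi_Q$ supported inside $Q$, equal to one on its core, and with derivatives of order $j\le\ell+1$ bounded by $C(M/\varepsilon)^j$. Set
$$g=\sum_Q\zeta_Q\psi_Q,\qquad\alpha=c(\varepsilon/M)^\beta\ge c'\varepsilon^{2\beta}m^{-\beta/d},$$
where the $\zeta_Q$ are independent and uniform on the ball of radius $\alpha$ in $\mathbb R^q$.

The shape is $\{\Phi(\theta,g(\theta)):\theta\in\mathbb S^d\}$, carrying the image of the uniform measure. For $c$ small, the Hölder norm of $g$ is at most a small constant. The shape is then a small $C^\beta$ perturbation of a sphere, and so a cluster in $B(0,1/2)$ with a fixed constant $L_0$. Draw the $K$ shapes independently.

Reveal the rigid motions and the pairs $(k_i,\theta_i)$ for $i\ge2$. For each cluster, reveal also the coefficients $\zeta_Q$ of the cells containing one of its parameters $\theta_i$, $i\ge2$. Call its other cells *free*. Their coefficients remain independent and uniform.

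Let $A_k$ be the image, under $\Phi$ and the $k$th rigid motion, of the product of the free cores of cluster $k$ with the ball of radius $\alpha$. The part of $\nu_k$ arising from $\theta_1$ in a free core is supported on $A_k$, where its density lies between $c\alpha^{-q}$ and $C\alpha^{-q}$. If cluster $k$ has $n_k$ revealed points, the rest of $\nu_k$ has mass at most $C\varepsilon(1+n_k/m)$.

Put $\lambda_2=Km^{-\beta q/d}$. By (i),
$$p_*\le C\varepsilon+C\varepsilon^{-2\beta q}/\lambda_2.$$
For large $\lambda_2$, choose $\varepsilon=\lambda_2^{-1/(1+2\beta q)}$.

For (ii), take instead $\varepsilon$ to be a small constant, and let $I=\{k:n_k\le2m\}$. Then $|I|>K/2$. For each $k\in I$, draw further independent parameters until the cluster has exactly $\lfloor2m\rfloor$ of them, and reveal the coefficients of their cells as well. The sets $(A_k)_{k\in I}$ are then i.i.d. given the labels. The free cores have measure at least $1/2$, so $\operatorname{vol}(A_k)\ge c\alpha^q$. Thus (ii) applies with $b=c\alpha^{-q}\asymp m^{\beta q/d}$.

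For the two respective choices of $\varepsilon$, we have obtained
$$p_*\le C\lambda_2^{-1/(1+2\beta q)},\qquad 1-p_*\ge c(1\wedge\lambda_2). \tag{14}$$
The first bound is trivial when $\lambda_2$ is not large.

To conclude, note that $\lambda\le2^q(\lambda_1\vee\lambda_2)$. Use (13) or (14), according to which of $\lambda_1,\lambda_2$ is larger, and insert the bounds into (12). The term $e^{1-m}$ is negligible for $m\ge m_0$, because $\lambda\ge m^{-\beta q/d}$. This gives each of the two bounds in Theorem 2, and we keep the model that yields the larger one. ∎
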